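# Asymptotic arc methods: global linear convergence for multiple minima problems with a subanalytic funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xu and Rabitz studied objectives that lie between two paraboloids and asked how far this assumption can be relaxed. We replace the paraboloid by an unknown subanalytic function, the *profile*. Suppose that, near some point, the optimality gap lies between two positive multiples of a profile, and that the interior of each positive sublevel set of the profile accumulates at that point. The second condition is automatic for a continuous profile vanishing there. We construct one deterministic, parameter-free algorithm that minimizes every such objective globally to accuracy $\epsilon$ with $\mathcal O(\log\frac1\epsilon)$ comparisons of function values. The objective itself needs no regularity, and the funnel may be degenerate, curved, or cut by hidden constraints. The implied constant depends on the dimension, the profile and the two multiples, and is not estimated. The proof shows that, in a space of polynomial arcs, every such funnel is governed by a single polynomial. The logarithmic order is optimal for comparison methods, and no deterministic method retains it if the ratio of the two multiples may diverge, however slowly.

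## 1 Introduction

We consider the problem of approaching
$$f_*=\inf_{x\in\mathbb R^d}f(x)>-\infty,\qquad f:\mathbb R^d\to\mathbb R\cup\{+\infty\},$$
by *comparisons*, that is, questions of the form "is $f(x)\le f(y)$?". Throughout, cubes are closed, axis-parallel and of positive side, and $\|\cdot\|$ is the maximum norm.

**Assumption 1.** There are a cube $X$, a point $x_*\in\operatorname{int}X$, a profile $g:X\to[0,\infty]$ and constants $0<l\le L<\infty$ such that $\min\{g,1\}$ is subanalytic,
$$f_*+l\,g(x)\le f(x)\le f_*+L\,g(x)\qquad\text{for all }x\in X,\tag{1}$$
and
$$x_*\in\operatorname{cl}\operatorname{int}\{g<t\}\qquad\text{for all }t>0.\tag{2}$$

None of $X,x_*,g,l,L,f_*$ is known to the algorithm. Semialgebraic and real-analytic functions on $X$ are subanalytic, as are their maxima, minima and roots. Condition (2) holds if $g$ is continuous at $x_*$ and $g(x_*)=0$. It excludes needles of zero volume.

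The ratio $L/l$ may be arbitrarily large, and $f$ is arbitrary between the two bounds. In particular, $f$ may be nonmeasurable or have infinitely many local minima accumulating at $x_*$. The choice $g(x)=\frac12\|x-x_*\|_2^2$ gives a local form of the assumption of Luo, Xu and Rabitz [16].

### 1.1 Motivational problem

The motivation in [16] is the energy landscape of a protein, which is a funnel covered with many small traps. Two paraboloids allow for the traps, but they force the funnel to be round, with an isolated nondegenerate bottom. A molecular energy is invariant under rigid motions and may have soft modes, curved valleys and forbidden configurations.

Such features appear in the profiles
$$x_1^2+x_2^4,\qquad (x_2-x_1^2)^2+x_1^6,\qquad
\begin{cases}|x_3-x_1e^{x_2/x_1}|+x_1^{10},&|x_2|<x_1,\\ +\infty,&\text{otherwise.}\end{cases}\tag{3}$$
Their sublevel sets become arbitrarily thin relative to their diameters. In the last example they follow a transcendental cone. Local information about $f$ does not reveal this geometry, since each value determines $g$ only up to the factor $L/l$.

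The concluding section of [16] asks for a wider assumption at a comparable cost. We show that, as far as the dependence on $\epsilon$ is concerned, Assumption 1 costs nothing more.

### 1.2 Main idea and contributions

Our main result (Theorem 3.2) is a single algorithm which, under Assumption 1, produces after at most $2n$ comparisons a point $x_n$ with
$$f(x_n)-f_*\le\varrho^{\,n}\qquad\text{for all }n\ge n_0 .$$
Here $\varrho<1$ and $n_0$ depend only on $g,x_*,l,L$. The result counts comparisons rather than arithmetic operations, and its constants can be very large.

The method searches for a polynomial arc $\gamma_c(s)=\sum_{i=0}^mc_is^i$ that runs down the funnel as $s\to0$. An arc with slightly wrong coefficients follows the funnel for a while and then leaves it. The scale at which it leaves can be observed, up to a constant factor, despite the distortion in (1).

The central fact (Theorem 2.1) is that, on a suitable box of coefficients, this scale is comparable to a root of a *polynomial* in $c$. This holds even for the last profile in (3). An unknown polynomial that is observed up to a constant factor can then be driven to zero by elimination, at a bounded cost per digit.

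We also prove the following.

* Under Assumption 1, the method tolerates evaluation errors. With $T$ evaluations subject to independent sub-Gaussian noise, its gap is $\mathcal O(T^{-1/2}\log^{3/2}T)$ with high probability (Theorem 3.3).
* Comparison methods need $\Omega(\log\frac1\epsilon)$ steps even on the translates of a known profile, if its zero set has empty interior (Theorem 4.1).
* For deterministic methods, the bounded ratio $L/l$ cannot be replaced by a divergent one, even around a paraboloid and with exact values (Theorem 4.2).

### 1.3 Related Work

**Methods for multiple minima problems.** The asymptotic proximal point method [16] and its finite-difference companion [17] were designed for the quadratic profile. Related Gibbs-weighted schemes are analyzed in [11, 13]. From [16] we keep the two-sided bound, the geometric sequence of scales and the goal of a bounded cost per iteration.

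**Partition methods.** Optimistic optimization [21] converges linearly when the local smoothness is known and the near-optimality dimension is zero. This dimension vanishes for functions with upper and lower radial envelopes of the same order [25]. Without knowledge of the smoothness, SequOOL [3] attains the gap $\exp(-\Omega(n/\log n))$ in this case. For positive near-optimality dimension these guarantees are only polynomial. With square cells this already happens for $x_1^2+x_2^4$, which is a form of the cluster problem [9].

**Methods that use the regularity of the objective.** Łojasiewicz inequalities give rates of convergence to critical points, and these are sublinear at degenerate minima [1]. A nearly linear local rate for smooth functions with fourth-order growth is proved in [6]. The analyses of comparison methods in [2, 18, 23] use structure in the level sets of $f$ itself, which (1) does not provide. For piecewise continuous objectives, convergence to local solutions is proved in [5].

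**Relative errors.** Multiplicative perturbations of convex functions are studied in [19, 24]. Linear bandits with a small error proportional to the gap are studied in [15], and our elimination step is a relative of elimination for linear bandits. We know of no published linear rate under (1) for arbitrary $L/l$, even for general polynomial profiles.

**Borrowed tools.** Studying a singularity through its truncated arcs is an established idea [7]. Bounded valency is used to control definable families of holomorphic functions in [4]. Our distance between arcs is a variant of Dubiner's polynomial distance [10]. Lemma 3.1 is a standard bound of Vitushkin type [26], and the removal of parameters follows Levin [14].

### 1.4 Paper Organization

Section 2 proves the representation by arcs. Section 3 presents the methods and proves their convergence. Section 4 contains the lower bounds, and Section 5 lists open questions.

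## 2 Asymptotic representation of subanalytic funnels

*Definable* means globally subanalytic. Bounded subanalytic sets are definable, as are restrictions of analytic functions to compact boxes or polydiscs. So is anything obtained from definable sets by a first-order formula. We identify $\mathbb C$ with $\mathbb R^2$ and use four known results.

**(F1)** Definable sets decompose into finitely many analytic cells [8]. Consequently, the sets of a definable family have a uniformly bounded number of connected components. A definable set with empty interior is null and nowhere dense, and so is the boundary of any definable set. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.

**(F2)** If $\lambda(u,s)>0$ is definable for $0<s\le\delta$, there is a finite set of rationals such that, for each $u$, the ratio $\lambda(u,s)/s^a$ has a finite positive limit as $s\to0$ for some $a$ in that set [8, 20].

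**(F3)** If $\zeta(s,w)$ is a bounded definable map on $(0,\delta]\times V$, with $V$ an open box, there are $e\in\mathbb N$, $\delta'>0$ and a nonempty open box $V'\subset V$ such that $\zeta(s^e,w)$ extends analytically to a neighborhood of $[0,\delta']\times\operatorname{cl}V'$. This is the Puiseux theorem with parameters [22], combined with (F1).

**(F4)** If $\varphi(z)=\sum_{n\ge1}b_nz^n$ is holomorphic for $|z|<1$ and takes each value at most $p$ times, then $|\varphi(z)|\le\Gamma_p\max_{n\le p}|b_n|$ for $|z|\le\frac12$, where $\Gamma_p$ depends only on $p$. This is Cartwright's theorem [12, Ch. 2].

**Definition 2.1.** A *target family* is a definable family of nonempty open sets $\Phi(K,\epsilon)\subset\mathbb R^d$, indexed by $K\ge K_{\min}$ and $0<\epsilon\le\epsilon_{\max}$, that increases with $K$ and for which $\bigcup_\epsilon\Phi(K,\epsilon)$ is bounded for each $K$.

One should think of $\Phi(K,\epsilon)$ as the funnel at depth $\epsilon$, seen with tolerance $K$. A *rational box* is a product of compact intervals with rational endpoints, some of which may be single points. For $c=(c_0,\dots,c_m)\in\mathbb R^{d(m+1)}$, let $\gamma_c(s)=\sum_ic_is^i$.

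**Theorem 2.1 (Representation by arcs).** For every target family there are $q\in\mathbb N$ and $K_0$ with the following property. For every $K\ge K_0$ and $\rho\in(0,1)$ there exist $m,r,B\in\mathbb N$, a rational box $\Theta\subset\mathbb R^{d(m+1)}$, a point $c_*\in\Theta$ and a polynomial $P$ with
$$P(c_*)=0,\qquad 0\le P\le\rho^{rB}\ \text{ on }\Theta,$$
such that for all $c\in\Theta$ and all integers $k\ge B$:

(a) if $P(c)\le\rho^{r(k+B)}$, then $\gamma_c(\rho^k)\in\Phi(K_0,\rho^{qk})$;

(b) if $\rho^{r(k+2)}\le P(c)\le\rho^{rk}$, then $\gamma_c(\rho^i)\notin\Phi(K,\rho^{qi})$ for some integer $i$ with $k<i\le k+B$.

**Remark 2.1.** The tolerance $K$ may be chosen after $q$ and $K_0$. This freedom is what absorbs an arbitrary ratio $L/l$.

We first construct coordinates on a part of the funnel. Write $w_{<j}=(w_1,\dots,w_{j-1})$, define $w_{\le j}$ likewise, and let $\pi_j$ be the projection onto the first $j$ coordinates. A *chart* on $(0,\delta]\times V$, with $V$ an open box, is a map of the form
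$$\Psi_j(s,w)=\zeta_j(s,w_{<j})+s^{a_j}w_j,$$
where the $a_j\ge0$ are integers and $\zeta_j$ is analytic near $[0,\delta]\times\operatorname{cl}\pi_{j-1}V$. Given $q$, let
$$E_j^K=\big\{(s,w,v)\in(0,\delta]\times\pi_{j-1}V\times\mathbb R:\ \Psi_{\le j}(s,w,v)\in\pi_j\Phi(K,s^q)\big\},$$
$$\Lambda_j^K(w)=\big\{v\in\mathbb R:\ (0,w,v)\in\operatorname{cl}E_j^K\big\}.$$
Note that the last coordinate $v$ is unrestricted. The next lemma gives a chart that lies inside the funnel and has the full width of the funnel, up to constants, in each successive coordinate.

**Lemma 2.1.** For every target family there are $q$ and $K_0$ such that, for every $K\ge K_0$, there is a chart with $V=(-\delta,\delta)^d$ satisfying:

(C1) $\Psi(s,w)\in\Phi(K_0,s^q)$ on $(0,\delta]\times V$;

(C2) $\Lambda_j^K(w)$ is bounded for every $j$ and every $w\in\pi_{j-1}V$.

Moreover, each $\zeta_j$ is holomorphic near the closed polydisc of radius $\delta$.

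*Proof.* We construct the components one at a time. We maintain (C1) for the projections, together with (C2) for every $K\ge K_0$ and *almost every* $w$. These properties survive shrinking $\delta$ and $V$, increasing $K_0$, and replacing $s$ by $s^e$ and $q$ by $eq$. Start with $q=1$, $K_0=K_{\min}$, $\delta=\epsilon_{\max}$ and $V=\mathbb R^0$, a point which counts as open and of full measure.

Suppose that $\Psi_{<j}$ is given over $V\subset\mathbb R^{j-1}$. For $K\ge K_0$, the fiber
$$I(K,s,w)=\{t:\ (\Psi_{<j}(s,w),t)\in\pi_j\Phi(K,s^q)\}$$
is nonempty, open and bounded. Let $\lambda(K,s,w)$ be the length of its longest component. By (F2), it is asymptotic to a positive multiple of $s^{a(K,w)}$, where $a(K,w)\ge0$ takes finitely many values.

Let $a$ be the least value for which the definable set $\{w:a(K,w)=a\}$ has nonempty interior for some $K$. Replace $K_0$ by such a $K$ and shrink $V$ into that set. By minimality and (F1), for every $K\ge K_0$,
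$$a(K,w)\ge a\qquad\text{for almost every }w.\tag{4}$$

Let $\zeta_j(s,w)$ be the midpoint of the leftmost longest component of $I(K_0,s,w)$. Apply (F3) to $(\zeta_j,\lambda(K_0,\cdot,\cdot))$, replace $s$ by $s^e$, and put $a_j=ea$. Both functions are now analytic. Hence $a_j$ is an integer and $\lambda(K_0,s,w)=s^{a_j}u(s,w)$, with $u$ analytic and $u(0,w)>0$. After further shrinking, $u>2\beta$ for a constant $\beta>0$. Then $\Psi_j=\zeta_j+s^{a_j}w_j$ satisfies the projected form of (C1) over $V\times(-\beta,\beta)$.

To check (C2), fix $K$ and a point $w$ satisfying (4). For small $s$, the set $\{v:(s,w,v)\in E_j^K\}$ consists of a fixed number of intervals with definable endpoints, and their lengths are bounded as $s\to0$. Each interval therefore either stays bounded or escapes to infinity. Thus the closure of the slice
$$E_w=\{(s,v):(s,w,v)\in E_j^K\}$$
meets $\{s=0\}$ in a bounded set.

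It remains to compare the closure of the slice with the slice of the closure. For each open rectangle $R\subset\mathbb R^2$ with rational vertices, the definable set $\{w:E_w\cap R\ne\emptyset\}$ has null boundary. Suppose that $w$ lies on none of these countably many boundaries and that $(0,w,v)\in\operatorname{cl}E_j^K$. For every $R\ni(0,v)$, the point $w$ lies in the closure of that set, and hence in the set. Thus $(0,v)\in\operatorname{cl}E_w$. This proves (C2) almost everywhere and finishes the induction.

Now $q$ and $K_0$ are fixed. Given $K$, the set of $w\in V$ at which some $\Lambda_j^K(w_{<j})$ is unbounded is definable and null, hence nowhere dense. Choose an open box that avoids it and translate its center to the origin. This preserves the form of a chart. Finally, decrease $\delta$. ∎

*Proof of Theorem 2.1.* Take $q$, $K_0$ and the chart for the given $K$ from Lemma 2.1.

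**Step 1: Laurent expansions.** The equation $\Psi(s,w)=\gamma_c(s)$ is solved by the recursion
$$w_j(s,c)=s^{-a_j}\big[\gamma_{c,j}(s)-\zeta_j(s,w_{<j}(s,c))\big].\tag{5}$$
Let $m=1+a_1+\dots+a_d$, and let $\gamma_{c^\circ}$ be the Taylor polynomial of degree $m$ of $\Psi(s,0)$. By induction on $j$, the function $w_j(s,c^\circ)$ is holomorphic near $s=0$ and is $\mathcal O(s^{m+1-a_1-\dots-a_j})$, so it vanishes at $0$. Fix $0<\sigma\le\delta/4$ such that all these functions are holomorphic and bounded by $\delta/8$ near the disc $|s|\le4\sigma$.

For complex $c$ near $c^\circ$, formula (5) defines jointly holomorphic functions on the annulus $\sigma<|s|<4\sigma$. Split their Laurent series as
$$w_j=u_j+v_j,\qquad v_j(s,c)=\sum_{n\ge1}b_{j,n}(c)\,s^{-n}.$$
Here $u_j$ is holomorphic in $(s,c)$ for $|s|<4\sigma$, and $v_j$ is holomorphic in $(1/s,c)$ for $|1/s|<1/\sigma$. The coefficients $b_{j,n}$ are holomorphic, real for real $c$, and zero at $c^\circ$. From now on $c$ ranges over a small real cube $N$ centered at $c^\circ$, chosen so that $|u_j|\le\delta/4$ for $|s|\le3\sigma$.

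**Step 2: finitely many coefficients control the series.** Put $h_0=0$ and $\alpha_0=1$. We construct integers $p_j\ge1$, constants $\alpha_j\ge2\alpha_{j-1}$ and functions
$$h_j(c)=\max\Big\{h_{j-1}(c),\ \max_{n\le p_j}|b_{j,n}(c)|^{1/n}\Big\}$$
such that, after shrinking $N$, the following statements hold.

1. The function $v_j(\cdot,c)$ extends holomorphically to $|s|>\alpha_{j-1}h_{j-1}(c)$, and the extension is definable in $(s,c)$. On the part $|s|\le3\sigma$ of this region, $w_j=u_j+v_j$ satisfies (5).
2. For $|s|>2\alpha_{j-1}h_{j-1}(c)$,
$$|v_j(s,c)|\le\Gamma_{p_j}\max_{1\le n\le p_j}\big(2h_j(c)/|s|\big)^n.\tag{6}$$
3. We have $\alpha_jh_j\le\sigma$ on $N$, and $|v_j(s,c)|\le\delta/4$ for $|s|>\alpha_jh_j(c)$.

Assume these statements for all indices below $j$. On the annulus $\alpha_{j-1}h_{j-1}(c)<|s|\le3\sigma$, the functions $w_1,\dots,w_{j-1}$ are bounded by $\delta/2$. Formula (5) therefore extends $w_j$, and hence $v_j=w_j-u_j$, to this annulus.

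The extension is definable there, because $\zeta_j$ and $u_j$ are only used on compact subsets of their domains. For $|s|\ge3\sigma$ it is definable as a restricted analytic function of $(1/s,c)$. This proves statement 1.

Since $v_j(\infty,c)=0$, the function $v_j(\cdot,c)$ either vanishes identically or has discrete level sets. In the second case, (F1) bounds their cardinalities, counting the point $\infty$, by an integer $p_j$ independent of $c$. Apply (F4) to $z\mapsto v_j(|s|/(2z),c)$, whose Taylor coefficients are $b_{j,n}(c)(2/|s|)^n$. Evaluating at $z=|s|/(2s)$ gives (6). In the first case (6) is trivial.

Finally, take $\alpha_j=\max\{2\alpha_{j-1},8\Gamma_{p_j}/\delta\}$. Then (6) gives the bound in statement 3. Since $h_j$ is continuous and vanishes at $c^\circ$, we can shrink $N$ so that $\alpha_jh_j\le\sigma$.

Write $h=h_d$. For real $s$, the solutions of (5) are real. Hence (C1) gives
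$$\alpha_dh(c)<s\le\sigma\quad\Longrightarrow\quad\gamma_c(s)\in\Phi(K_0,s^q).\tag{7}$$

**Step 3: the arc leaves the funnel at a scale comparable to $h(c)$.** We claim that, for every $M\ge1$, all sufficiently large $B$ have the following property:
$$k\ge B,\quad M^{-1}\le\frac{h(c)}{\rho^k}\le M\quad\Longrightarrow\quad\gamma_c(\rho^i)\notin\Phi(K,\rho^{qi})\ \text{ for some }k<i\le k+B.\tag{8}$$
The property persists when $B$ increases. If it fails for every $B$, there are $c_\nu\in N$ and $\tau_\nu=\rho^{k_\nu}\to0$ such that $h(c_\nu)/\tau_\nu\in[M^{-1},M]$ and
$$\gamma_{c_\nu}(\tau_\nu\rho^t)\in\Phi\big(K,(\tau_\nu\rho^t)^q\big)\qquad\text{for }t=1,\dots,\nu.\tag{9}$$
Pass to a subsequence along which $c_\nu\to\bar c$ and $h_i(c_\nu)/\tau_\nu\to\beta_i$ for each $i$. Since $\beta_0=0<\beta_d$, there is a least $j$ with $\beta_j>0$.

For $i\le j$, the functions $z\mapsto v_i(\tau_\nu/z,c_\nu)$ are holomorphic on discs that exhaust $\mathbb C$. Estimate (6) applies to them on every fixed disc once $\nu$ is large. For $i<j$, it shows that they tend to zero.

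For $i=j$, it bounds them by $\Gamma_{p_j}\max_{n\le p_j}(2M|z|)^n$. By the theorems of Montel and Liouville, a subsequence converges locally uniformly to a polynomial $Y(z)=\sum_{n=1}^{p_j}Y_nz^n$. Its coefficients are the limits of $b_{j,n}(c_\nu)/\tau_\nu^n$. Because $\beta_{j-1}=0$, we get $\max_n|Y_n|^{1/n}=\beta_j>0$. Thus $Y$ is not constant.

Fix $t\in\mathbb N$ and put $s_\nu=\tau_\nu\rho^t$. By (9) and statement 1, the point $(s_\nu,w_{\le j}(s_\nu,c_\nu))$ lies in $E_j^K$ for large $\nu$. Passing to the limit gives
$$u_j(0,\bar c)+Y(\rho^{-t})\in\Lambda_j^K\big(u_{<j}(0,\bar c)\big).$$
The left-hand side is unbounded as $t\to\infty$. This contradicts (C2) and proves (8).

**Step 4: passage to a polynomial.** Let $p=\max_jp_j$ and $r=2\,p!$. The real-analytic function
$$F(c)=\sum_{j=1}^d\sum_{n\le p_j}b_{j,n}(c)^{r/n}$$
satisfies $h^r\le F\le dp\,h^r$. Its zero set $Z$ in $\operatorname{int}N$ is definable and contains $c^\circ$.

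Consider the affine subspaces obtained by fixing some coordinates, possibly none, at rational values. Among those that meet $Z$, choose one of least dimension and call it $\Pi$. Then $Z\cap\Pi$ is finite. Otherwise some coordinate would take infinitely many values on it, hence a whole interval of values by (F1), and we could fix one more coordinate at a rational value.

Pick $c_*\in Z\cap\Pi$. If $\Pi$ is a point, take $P=0$. Otherwise apply (F2) to the minimum of $F$ over small spheres in $\Pi$ centered at $c_*$. This gives an integer $D$ with $F(c)\ge\|c-c_*\|^D$ near $c_*$ in $\Pi$. Let $P$ be the Taylor polynomial of $F$ of degree $D$ at $c_*$. In both cases,
$$\tfrac12h^r\le P\le2dp\,h^r\tag{10}$$
on a neighborhood of $c_*$ in $\Pi$.

Choose $B$ so large that $\rho^B\le\sigma$, that $2\alpha_d\rho^B<1$, and that (8) holds with $M=2dp/\rho^2$. Then choose a rational box $\Theta\subset\Pi\cap N$ containing $c_*$ on which (10) holds and $P\le\rho^{rB}$. Now (a) follows from (7) and (10), and (b) follows from (8) and (10). ∎

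## 3 Asymptotic arc methods

### 3.1 Original idea

The method needs a way to inspect an arc at a given scale and a way to sample the remaining arcs.

For the first task we use a discrete *proximal point* $y(x,\epsilon)$. Fix a cube $X$ and an integer $H\ge2$. Tile $\mathbb R^d$ by the cubes of the lattice $\frac{\epsilon}{2H}\mathbb Z^d$, and keep the tiles contained in $X\cap\{y:\|y-x\|<H\epsilon\}$. Divide each kept tile into $H^d$ equal cells. Represent the tile by the point with the *largest* value of $f$ among the $(H+1)^d$ vertices of its cells.

Then $y(x,\epsilon)$ is the representative with the *smallest* value of $f$. It does not exist if no tile is kept. Computing it takes at most $(4H^2)^d(H+1)^d$ comparisons. Using the worst vertex prevents thin parts of the funnel from misleading the method.

For the second task, fix a degree $D$. On a nonempty bounded set $A$ of coefficient vectors, define
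$$\operatorname{dist}_A(c,c')=\sup\big\{|R(c)-R(c')|:\ R\text{ a polynomial},\ \deg R\le D,\ |R|\le1\text{ on }A\big\}.$$
An *$\eta$-net* of $A$ is a maximal subset whose pairwise distances exceed $\eta$. Every point of $A$ is within distance $\eta$ of such a net. All choices and ties below are resolved by fixed rules.

> **Algorithm 1 (Arc method).**
>
> 1. Choose a cube $X$ with rational vertices, positive integers $m,q,B,D$ and $H\ge2$, a rational box $\Theta\subset\mathbb R^{d(m+1)}$ and a rational $\eta>0$. Put $\rho=H^{-9}$, $\epsilon_i=\rho^{qi}$ and $A_B=\Theta$.
> 2. For $k=B,B+1,\dots$, as long as $A_k\neq\emptyset$, perform steps 3–6.
> 3. Choose an $\eta$-net $W_k$ of $A_k$.
> 4. For $c\in W_k$ and $k\le i\le k+B$, compute $y_i(c)=y(\gamma_c(\rho^i),\epsilon_i)$. For each $i$, let $\hat y_i$ be the best of those that exist.
> 5. Accept $c\in W_k$ if, for every $k<i\le k+B$, both $y_i(c)$ and $\hat y_{i-1}$ exist and $f(y_i(c))\le f(\hat y_{i-1})$.
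> 6. Let $A_{k+1}$ consist of the points of $A_k$ within $\operatorname{dist}_{A_k}$-distance $\eta$ of an accepted point.

Step 1 allows countably many choices. Enumerate them once and for all, and call the resulting runs $\mathcal R_1,\mathcal R_2,\dots$.

> **Algorithm 2 (Parameter-free arc method).**
>
> 1. Set $x_0=0$. For $n=1,2,\dots$, write $n=2^{j-1}n'$ with $n'$ odd and perform step 2.
> 2. Advance $\mathcal R_j$ by one comparison, and let $x_n$ be the better of its winner and $x_{n-1}$. If $\mathcal R_j$ has stopped, set $x_n=x_{n-1}$.

An iteration of Algorithm 1 that makes no comparison accepts nothing and ends the run. Each round of Algorithm 2 is therefore well defined. It uses at most two comparisons, and $x_n$ is a best point among those compared so far.

### 3.2 Preliminary

We need one counting estimate, which is proved in Appendix A.

**Lemma 3.1.** For every definable $G:X\to[0,1]$ there is a constant $C_0$ with the following property. For every level $t$ and every division of a cube $Q\subset X$ into $J^d$ equal closed cells, at most $C_0J^{d-1}$ cells meet both $\{G\le t\}$ and $\{G>t\}$.

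### 3.3 Three fundamental lemmas

In this subsection Assumption 1 holds and $\{g=0\}$ has empty interior. After shrinking $X$, we may assume that its vertices are rational. Let $s_X$ be its side. The first lemma changes the scale of values so that depth is comparable to thickness.

**Lemma 3.2 (Normalization).** There are a rational $a>0$ and a constant $\kappa\ge1$ such that $G=\min\{g,1\}^{1/a}$ satisfies
$$f(x)\le f(y)\ \Longrightarrow\ G(x)\le\kappa G(y)\qquad(x,y\in X)\tag{11}$$
and
$$\frac s\kappa\le\inf_{Q}\,\sup_QG\le\kappa s\qquad(0<s\le s_X),\tag{12}$$
where $Q$ ranges over the cubes of side $s$ in $X$.

*Proof.* Let $\bar g=\min\{g,1\}$ and $\mu(s)=\inf_Q\sup_Q\bar g$. The function $\mu$ is definable and nondecreasing.

It is also positive. If $\mu(s)=0$, a minimizing sequence of cubes has a subsequence converging to a cube $Q$. Every interior point of $Q$ lies in all but finitely many of these cubes, so $g=0$ on $\operatorname{int}Q$. This case was excluded.

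By (2), $\mu(s)\to0$ as $s\to0$. Hence (F2) gives a rational $a>0$ such that $\mu(s)/s^a$ lies between two positive constants on $(0,s_X]$. This gives (12) for large $\kappa$.

If $f(x)\le f(y)$, then $\bar g(x)\le(L/l)\bar g(y)$. This is trivial when $g(y)\ge1$ and follows from (1) otherwise. Thus (11) holds once $\kappa\ge(L/l)^{1/a}$. ∎

Let $\Phi(K,\epsilon)$ be the set of $x\in\mathbb R^d$ for which some cube $Q\subset X$ satisfies
$$\operatorname{side}(Q)\ge\epsilon/K,\qquad\sup_QG\le K\epsilon,\qquad Q\subset\{y:\|y-x\|<K\epsilon\}.\tag{13}$$
These sets are definable, open and increasing in $K$. By (12) they are nonempty for $K\ge2\kappa$ and $\epsilon\le s_X$. They therefore form a target family.

**Lemma 3.3 (Proximal points detect the funnel).** Let $H\ge2\kappa$ and $H>C_0$, and write $y=y(x,\epsilon)$.

(i) If $x\in\Phi(H,\epsilon)$, then $y$ exists and $G(y)\le H^2\epsilon$.

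(ii) If $y$ exists, then $G(y)\ge H^{-5}\epsilon$.

(iii) If $y$ exists and $G(y)\le K\epsilon$ with $K\ge H^2$, then $x\in\Phi(HK,\epsilon)$.

*Proof.* In case (i), the cube in (13) contains a tile, and this tile is kept. Its representative $y'$ has $G(y')\le H\epsilon$. Since $f(y)\le f(y')$, property (11) gives the claim.

Now suppose that $y$ exists. By (11), all cell vertices in the tile represented by $y$ lie in $\{G\le HG(y)\}$. Thus each of the $H^d$ cells meets this set. Since $C_0H^{d-1}<H^d$, Lemma 3.1 gives a cell $Q'$ contained in it.

The side of $Q'$ is $\epsilon/(2H^2)\ge H^{-3}\epsilon$. By (12), $HG(y)\ge H^{-4}\epsilon$, which is (ii). Under the hypothesis of (iii), the cube $Q'$ satisfies (13) with $HK$ in place of $K$. ∎

The last lemma bounds the size of a net regardless of the shape of $A$.

**Lemma 3.4 (Size of the nets).** Every $\eta$-net of a nonempty bounded set $A\subset\mathbb R^{d(m+1)}$ has at most $(1+2/\eta)^\Delta$ points, where $\Delta=\binom{d(m+1)+D}{D}$.

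*Proof.* The restrictions to $A$ of the polynomials of degree at most $D$ form a space of dimension at most $\Delta$. Give it the supremum norm. Point evaluations lie in the unit ball of its dual, and $\operatorname{dist}_A$ is the dual distance. The balls of radius $\eta/2$ around the points of a net are disjoint and lie in the ball of radius $1+\eta/2$. Comparing volumes gives the bound. ∎

### 3.4 Main results

Under the hypotheses of Section 3.3, choose the parameters in the following order.

1. Take $q$ and $K_0$ from Theorem 2.1 for the family (13).
2. Take an integer $H>\max\{2\kappa,C_0,K_0\}$.
3. Apply the rest of Theorem 2.1 with $\rho=H^{-9}$ and $K=H^{9q+5}$. This gives $m,r,B,\Theta,c_*$ and $P$.
4. Take $D\ge\max\{1,\deg P\}$ and $\eta=\rho^{2rB}$.

These choices depend only on $g,x_*,l,L$. The polynomial $P$ is used only in the analysis.

**Theorem 3.1 (One iteration).** With these parameters, suppose that $k\ge B$ and
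$$c_*\in A_k,\qquad P\le\rho^{rk}\ \text{ on }A_k.\tag{14}$$
Then iteration $k$ of Algorithm 1 finds a point $\hat y_k$ with $G(\hat y_k)\le H^3\epsilon_k$, and (14) holds for $k+1$.

*Proof.* By (14) and the definition of the distance,
$$|P(c)-P(c')|\le\rho^{rk}\operatorname{dist}_{A_k}(c,c')\qquad(c,c'\in A_k).\tag{15}$$
Choose $\hat c\in W_k$ within distance $\eta$ of $c_*$. Then $P(\hat c)\le\rho^{r(k+2B)}$. Theorem 2.1(a) gives $\gamma_{\hat c}(\rho^i)\in\Phi(H,\epsilon_i)$ for $k\le i\le k+B$. For these $i$, Lemma 3.3 and (11) show that $y_i(\hat c)$ and $\hat y_i$ exist, with
$$G(y_i(\hat c))\le H^2\epsilon_i,\qquad H^{-5}\epsilon_i\le G(\hat y_i)\le H^3\epsilon_i.\tag{16}$$

*The point $c_*$ survives.* For $k<i\le k+B$ we have $\epsilon_{i-1}=H^{9q}\epsilon_i$, so
$$G(\hat y_{i-1})\ge H^4\epsilon_i>H\,G(y_i(\hat c)).$$
By (11), $f(\hat y_{i-1})>f(y_i(\hat c))$. Hence $\hat c$ is accepted, and $c_*\in A_{k+1}$.

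*The polynomial contracts.* Let $c$ be accepted. By (11) and (16),
$$G(y_i(c))\le H^4\epsilon_{i-1}=H^{9q+4}\epsilon_i\qquad(k<i\le k+B).$$
Lemma 3.3(iii) gives $\gamma_c(\rho^i)\in\Phi(K,\epsilon_i)$ for all these $i$. Since $P(c)\le\rho^{rk}$, Theorem 2.1(b) forces $P(c)<\rho^{r(k+2)}$. By (15), on $A_{k+1}$ we have
$$P\le\rho^{r(k+2)}+\eta\rho^{rk}\le2\rho^{r(k+2)}\le\rho^{r(k+1)}.\qquad∎$$

**Theorem 3.2 (Global linear convergence).** Under Assumption 1, there are $\varrho\in(0,1)$ and $n_0$, depending only on $g,x_*,l,L$, such that the iterates of Algorithm 2 satisfy
$$f(x_n)-f_*\le\varrho^{\,n}\qquad\text{for all }n\ge n_0.$$

*Proof.* First suppose that $\{g=0\}$ contains a cube, which we may take to have rational vertices. Consider a run that uses this cube, the constant arc at its center, and a large $B$. Its first comparison involves a global minimizer. Thus $f(x_n)=f_*$ from some fixed round on.

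Otherwise, let $\mathcal R_j$ be the run with the parameters chosen above. Condition (14) holds for $k=B$ by Theorem 2.1, and hence for all $k\ge B$ by Theorem 3.1. Since $H^3\epsilon_k<1$, iteration $k$ compares a point $\hat y_k$ with
$$f(\hat y_k)-f_*\le L\,G(\hat y_k)^a\le L\,(H^3\rho^{qk})^a.\tag{17}$$
By Lemma 3.4, every iteration uses at most
$$n_1=(1+2/\eta)^\Delta(B+1)\big[(4H^2)^d(H+1)^d+2\big]$$
comparisons.

The run $\mathcal R_j$ receives at least $\lfloor n/2^j\rfloor$ of the first $n$ rounds. It therefore completes at least $n/(2^jn_1)-2$ iterations. Since $x_n$ is at least as good as every point compared so far, (17) proves the theorem. ∎

**Corollary 3.1 (Complexity bound).** Under Assumption 1, Algorithm 2 reaches $f(x_n)-f_*\le\epsilon$ within $\mathcal O(\log\frac1\epsilon)$ comparisons. Suppose in addition that $g$ is lower semicontinuous, that $x_*$ is its only zero, and that $\inf_{\mathbb R^d\setminus X}f>f_*$. Then the same bound holds for reaching $\|x_n-x_*\|\le\epsilon$.

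*Proof.* Only the second claim needs an argument. The definable function $t\mapsto\sup\{\|x-x_*\|:g(x)\le t\}$, $0<t<1$, tends to zero as $t\to0$ by compactness. By (F2) it is $\mathcal O(t^b)$ for some $b>0$. For large $n$ we have $x_n\in X$ and $g(x_n)\le\varrho^n/l$. ∎

**Remark 3.1.** The iterates do not change when $f$ is composed with a strictly increasing function. Also, the algorithm needs no description of any subanalytic function. Its nets can be chosen with real algebraic coordinates, and the sets $A_k$ are then semialgebraic over the real algebraic numbers. Every step can therefore be carried out by quantifier elimination.

### 3.5 Stable algorithm

Suppose that only approximate values of $f$ are available, with the value $+\infty$ reported correctly. The *stable arc method* stores one value $\tilde f(x)$ when it first visits $x$, and runs Algorithm 2 on the stored values.

**Theorem 3.3.** Under Assumption 1 there is a constant $C$, depending only on $g,x_*,l,L$, with the following properties.

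(i) Let $0<\beta\le\frac12$ and $n\ge C\log\frac1\beta$. If the values stored in the first $n$ rounds have error at most $\beta$, then $f(x_n)-f_*\le4\beta$.

(ii) Suppose that evaluations have independent centered sub-Gaussian errors with a fixed variance proxy. With a budget of $T$ evaluations, run $n=\lceil\log^2T\rceil$ rounds and store averages of $\lfloor T/(2n+1)\rfloor$ evaluations. For large $T$, with probability at least $1-1/T$,
$$f(x_n)-f_*=\mathcal O\big(T^{-1/2}\log^{3/2}T\big).$$

*Proof.* (i) The point $x_n$ has the least stored value. It therefore suffices to show that some visited point has gap at most $2\beta$.

Suppose that none does. Extend $\tilde f$ by $f$ at the unvisited points. Then
$$\tfrac12(f-f_*)\le\tilde f-f_*\le\tfrac32(f-f_*)$$
everywhere. Hence $\tilde f$ satisfies Assumption 1 with the same infimum and profile, and with constants $l/2$ and $3L/2$. For a suitable $C$, Theorem 3.2 gives $\tilde f(x_n)-f_*\le\beta$. Thus $x_n$ has gap at most $2\beta$, a contradiction.

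(ii) At most $2n+1$ points are visited. By the sub-Gaussian tail bound and a union bound, there is a constant $C'$ such that all errors are at most $\beta=C'T^{-1/2}\log^{3/2}T$ with probability at least $1-1/T$. For large $T$ we have $n\ge C\log\frac1\beta$, and (i) applies. ∎

## 4 Lower bounds

### 4.1 The rate and the interior condition

Knowing the profile does not improve the order of convergence. Nor does it help to find a sublevel set without interior.

**Theorem 4.1.** Let $g:\mathbb R^d\to[0,1]$ be subanalytic and equal to $1$ outside a cube $X$. Suppose that $\inf g=0$ and that $\{g=0\}$ has empty interior. Let $f=g(\cdot-z)$, with $z$ uniform on $[0,1]^d$.

There are $C,b>0$ such that, for all small $\epsilon$, any randomized algorithm making at most $n$ comparisons returns a point with $f\le\epsilon$ with probability at most $C2^n\epsilon^b$. This probability is zero if $\{g\le\epsilon\}$ has empty interior.

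*Proof.* Condition on the random seed of the algorithm. It then has at most $2^n$ possible outputs. Each is successful for a set of $z$ of measure at most $\operatorname{vol}\{g\le\epsilon\}$. The last claim follows from (F1).

As in the proof of Lemma 3.2, the function $\mu$ is positive. Hence $\mu(s)\ge c's^a$ for some $a,c'>0$. Divide $X$ into $J^d$ equal cells, where $J$ is the largest integer with $c'(s_X/J)^a>\epsilon$. No cell is contained in $\{g\le\epsilon\}$, so by Lemma 3.1 this set meets at most $C_0J^{d-1}$ cells. Its volume is therefore $\mathcal O(1/J)=\mathcal O(\epsilon^{1/a})$. ∎

### 4.2 The bounded ratio

In the next theorem, a point returned by the algorithm counts as evaluated.

**Theorem 4.2.** Let $\omega:(0,1]\to[1,\infty)$ be nonincreasing, with $\omega(t)\to\infty$ as $t\to0$. For every deterministic algorithm using exact values, there are a function $f\ge0$ and a point $x_*$ with $f(x_*)=0$ such that
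$$\|x-x_*\|^2\le f(x)\le54^2\,\omega(\|x-x_*\|)\,\|x-x_*\|^2$$
for all $x\ne x_*$ near $x_*$, and the number of evaluations needed to reach $f\le\epsilon$ is not $\mathcal O(\log\frac1\epsilon)$.

*Proof.* Let $n_j=1+\lceil\omega(12^{-j})^{1/2}\rceil$, $s_0=1$ and $s_{j+1}=s_j/(6n_j)$. Then $s_j\le12^{-j}$. We construct nested cubes $Q_j$ of side $s_j$, starting from $Q_0=[0,1]^d$ and $f_0\equiv1$.

Given $Q_j$ and $f_j$, place $n_j$ disjoint cubes of side $s_{j+1}$ in the concentric cube of side $s_j/3$. Run the algorithm on $f_j$. Let $Q_{j+1}$ be one of these cubes that is never visited, or else the one whose first visit comes last. Define $f_{j+1}$ to be $s_{j+1}^2$ on $Q_{j+1}$ and $f_j$ elsewhere. Finally, let $f=\lim_jf_j$ and $\{x_*\}=\bigcap_jQ_j$.

On $Q_j\setminus Q_{j+1}$ we have $f=s_j^2$ and $s_{j+1}/3\le\|x-x_*\|\le s_j$. Hence
$$1\le\frac{f(x)}{\|x-x_*\|^2}\le(18n_j)^2\le54^2\,\omega(\|x-x_*\|).$$

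Let $T_j\in\mathbb N\cup\{\infty\}$ be the time of the first visit to $Q_j$ in the run on $f$. The runs on $f$ and $f_j$ agree until $Q_{j+1}$ is visited, so $T_{j+1}\ge T_j+n_j-1$. For $j\ge1$, the accuracy $s_j^2$ is attained only in $Q_j$. Since $n_j\to\infty$,
$$\frac{T_j}{\log(1/s_j)}\ge\frac{\sum_{i<j}(n_i-1)}{\sum_{i<j}\log(6n_i)}\longrightarrow\infty.\qquad∎$$

## 5 Conclusions

Global linear convergence does not require a round funnel, a nondegenerate minimum or a regular objective. It suffices that the optimality gap be locally comparable to a subanalytic profile satisfying (2). One comparison method covers all such problems, because the scale at which a polynomial arc leaves the funnel is controlled by finitely many Laurent coefficients.

Three questions remain open. First, our proof gives no explicit bound on $\varrho$ or $n_0$, and we do not propose Algorithm 2 as a practical solver. It would be useful to bound the parameters for concrete families of profiles. Second, Theorem 2.1 uses complex analysis, and we do not know whether one algorithm covers the profiles of all polynomially bounded o-minimal structures. Third, it would be interesting to know whether Gibbs-weighted sampling as in [16], applied to the coefficients of an arc, can replace the nets of Algorithm 1.

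## Appendix A

*Proof of Lemma 3.1.* Let $S=\{x\in X:G(x)\le t\}$. By (F1), there is a number $b$, independent of $t$, that bounds the number of connected components of $E\cap S$ and of $E\setminus S$ for every axis-parallel affine subspace $E$.

Call a closed face of a cell, including the cell itself, *mixed* if it meets both $S$ and its complement. Every mixed cell has a minimal mixed face $F$, and $\dim F\ge1$. Let $E$ be the affine hull of $F$.

If $\dim F=1$, then $F$ contains a boundary point of $E\cap S$ relative to $E$. There are at most $2b$ such points, and each lies in at most two edges on the line $E$.

If $\dim F\ge2$, then no facet of $F$ is mixed. Any two non-opposite facets intersect, so the relative boundary of $F$ lies entirely in $S$ or entirely in its complement. The other of these two sets, intersected with $E$, has a connected component inside the relative interior of $F$.

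In both cases, $E$ is the affine hull of at most $4b$ minimal mixed faces. The division determines at most $2^d(J+1)^{d-1}$ subspaces $E$ of positive dimension, and each face belongs to at most $2^d$ cells. Hence at most $4^{d+1}b(J+1)^{d-1}$ cells are mixed. ∎
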